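# Convergence of Discriminative Learning of Substitution Matrices and Gap Penalties on Arbitrary Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Substitution matrices and gap penalties can be learned from labeled pairs of unaligned sequences by maximizing a logistic likelihood of the alignment score. This likelihood is neither smooth nor concave. The available guarantee for its subgradient optimization concerns only limit points, and it assumes bounded iterates, square-summable steps and a known intercept. We remove these three assumptions and describe the whole trajectory. On every dataset, the iterates converge after finitely many iterated logarithms of the elapsed time are subtracted, and all fitted probabilities converge. The iterates themselves converge in every run if and only if the two classes overlap. With the full dataset, the steps may vanish arbitrarily slowly. With random batches, steps of size $o(1/\ln k)$ suffice, and steps $c/\ln k$ do not. For steps of order $k^{-\gamma}$, $0<\gamma<1$, convergent runs have error $O(k^{-\gamma})$, or $O(k^{-\gamma/2}\sqrt{\ln k})$ with random batches, provided that any added noise decays as fast. No non-degeneracy of the limit is required.

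**Keywords and phrases** Sequence alignment, Logistic regression, Subgradient method, Separation

## 1 Introduction

An alignment score is often used to decide whether two biological sequences are related or whether they interact. It is then natural to train the substitution matrix and the gap penalties for that decision. The DiscrimAlign model of Ciach, Zacharopoulou, Startek, Miasojedow and Alexiou [10] does so from sequence pairs $(A_i,B_i)$ with labels $y_i\in\{0,1\}$, $i=1,\dots,m$. If $S_i(\theta)$ is the optimal alignment score of the $i$-th pair under parameters $\theta\in\mathbb R^n$, the model gives a positive label the probability

$$\pi_i=\big(1+e^{-\alpha-S_i(\theta)}\big)^{-1}.\tag{1}$$

The log-likelihood is maximized by a noisy subgradient method with step lengths $\eta_k$.

The main theorem of [10] (Theorem 14, with Theorem 15 for random batches) states that all limit points of this method are almost surely Clarke-stationary. It assumes that the iterates are bounded, that $\sum\eta_k^2<\infty$, and that $\alpha$ is known. The last assumption excludes Algorithm 1 of that paper, which re-optimizes $\alpha$ in every iteration. Ciach et al. ask for stronger convergence guarantees and for conditions that ensure boundedness. They also conjecture that the likelihood has a maximizer when the classes overlap.

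**Our contribution.** Let $t_k=\sum_{j<k}\eta_j$, and let $\ln^{(\nu)}$ be the $\nu$-fold iterated logarithm. Our main result, Theorem 8, shows that for every dataset and every starting point the parameter vector $w_k$ satisfies

$$w_k=u_1\ln t_k+u_2\ln\ln t_k+\dots+u_r\ln^{(r)}t_k+w_\infty+o(1).\tag{2}$$

Either $r=0$ and the whole sequence converges to a stationary point, or $u_1$ separates the data, at least in part. The theorem allows arbitrary choices among optimal alignments, added noise, random batches and steps that are not square-summable. It also covers Algorithm 1 of [10].

We then show that overlap is necessary and sufficient for all runs to be bounded, and that it yields a maximizer (Theorem 9). We give convergence rates whose exponents depend neither on the data nor on the dimension (Theorem 10). Examples show that $r$ can be arbitrarily large and that the threshold $1/\ln k$ for random batches is sharp.

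## 2 Related work

One line of work treats general nonsmooth functions and assumes bounded iterates. The guarantee in [10] is an application of a theorem of Davis et al. [11]. Bolte and Pauwels [7] proved stationarity of limit points for random batches and steps $o(1/\ln k)$, and conjectured that the iterates converge for definable objectives. Without definability they may oscillate forever [19]. Lai and Song [15] proved convergence of bounded noiseless runs with decreasing steps of order $1/k$, for functions definable in a polynomially bounded o-minimal structure. Chzhen and Schechtman [9] gave another proof. This covers one special case of our convergence statement. Cai, Lai and Li [8] removed the boundedness assumption for some signal recovery problems, again with steps of order $1/k$.

A second line of work treats divergent runs. The form of (2) comes from Soudry et al. [21], who obtained iterated logarithms with a bounded remainder for gradient descent on separable linear logistic regression. They proved convergence of the remainder under non-degeneracy assumptions. Stochastic updates were studied in [18], and the leading term for non-separable data in [12]. These problems are smooth and convex. For nonconvex homogeneous classifiers, the results of [17, 13, 20] describe the direction of the parameters, and they assume that the training data have become correctly classified. We know of no published expansion such as (2) for a nonsmooth nonconvex model.

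Our proofs borrow several ideas. Limit paths and the exponential condition on step lengths come from the theory of stochastic approximation [4, 5]. Projecting subgradients onto the directions in which a function is smooth goes back to [6], and rescaled iterates are treated as a stochastic approximation in [20]. Lemma 4 is close in spirit to bounds for successive projections [1, 14]. The notion of overlap is due to Albert and Anderson [2].

## 3 Methods

Throughout, $\Delta v_k=v_{k+1}-v_k$, and $C$ denotes constants that may change from line to line. Full proofs are in the Appendix.

### 3.1 Margins of sequence pairs

Following [10], write $S_i(\theta)=\max_{x\in\mathcal X_i}\langle\theta,x\rangle$. Here $\mathcal X_i$ is the finite set of *configurations*, that is, of vectors counting the substitutions and gaps in an alignment of the $i$-th pair. This covers local, global and glocal alignment. Put $s_i=2y_i-1$. We consider three treatments of the intercept.

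- *Fixed:* $\alpha$ is a constant. We put $w=\theta$, $M_i(w)=s_iS_i(\theta)$ and $b_i=s_i\alpha$.
- *Joint:* $\alpha$ is updated like the other parameters. We put $w=(\alpha,\theta)$, $M_i(w)=s_i(\alpha+S_i(\theta))$ and $b_i=0$.
- *Profiled:* the notation is as in the joint case, but $\alpha$ is set to its optimal value after each step. Here we assume that both labels occur, so that this value exists.

The *margins* $M_i$ are piecewise linear and positively homogeneous. The log-likelihood and the absolute errors $\lambda_i=|y_i-\pi_i|$ are

$$l(w)=-\sum_i\ln\big(1+e^{-b_i-M_i(w)}\big),\qquad \lambda_i(w)=\big(1+e^{b_i+M_i(w)}\big)^{-1}.\tag{3}$$

Let $F_i(w)$ consist of the vectors $s_ix$ (fixed intercept) or $s_i(1,x)$ (otherwise), where $x\in\mathcal X_i$ is optimal at $\theta$. Then $M_i(w)=\langle a,w\rangle$ for all $a\in F_i(w)$, and $F_i(w')\subseteq F_i(w)$ for $w'$ near $w$. By the sum and chain rules, the Clarke subdifferential $\partial^Cl(w)$ is contained in

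$$D(w)=\Big\{\sum_i\lambda_i(w)a_i:\ a_i\in\mathrm{Conv}\,F_i(w)\Big\}.$$

Outside a finite union of hyperplanes, both sets equal $\{\nabla l(w)\}$. We call $w$ *stationary* if $0\in D(w)$, and *Clarke-stationary* if $0\in\partial^Cl(w)$.

▶ **Definition 1** (Adapted from [2]). *A vector $u$ is* separating *if $M_i(u)\ge0$ for all $i$ and $M_i(u)>0$ for some $i$. The classes* overlap *if no vector is separating.*

### 3.2 The learning procedure

We study the recursion

$$w_{k+1}=w_k+\eta_k\sum_{i=1}^m\omega_{i,k}\,\lambda_i(w_k)\,a_{i,k}+\xi_k,\qquad a_{i,k}\in\mathrm{Conv}\,F_i(w_k).\tag{4}$$

The *full batch* has $\omega_{i,k}=1$. For *random batches* of a fixed size $N$, drawn uniformly with replacement and independently of the past, $\omega_{i,k}$ is $m/N$ times the multiplicity of pair $i$ in batch $k$. This normalization differs from [10] by a constant factor in $\eta_k$.

With a profiled intercept we use the full batch. Equation (4) then governs only $\theta_k$, and $\alpha_k$ is determined by the optimality condition

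$$\sum_i s_i\lambda_i(w_k)=0.\tag{5}$$

After its initialization, this is Algorithm 1 of [10].

Our analysis is carried out for each trajectory separately. It needs only that all pairs receive the same weight on average.

▶ **Definition 2.** *A* clock *is a nondecreasing sequence $\tau_k\to\infty$ with $\Delta\tau_k\to0$. A* window *is a pair of indices $p\le q$ with $\tau_q-\tau_p\le2$. An estimate holds* on windows *if it holds uniformly over windows as $p\to\infty$. A sequence $e_k$ is* negligible *if $\sum_{k=p}^{q-1}e_k=o(1)$ on windows. A bounded sequence $\omega_k\ge0$ is* fair *if $(\omega_k-1)\Delta\tau_k$ is negligible.*

The terms of a convergent series are negligible for every clock. A sequence of size $o(\Delta\tau_k)$ is negligible for $\tau$. A fair sequence stays fair when multiplied by positive factors that tend to $1$. We assume the following.

- **(A1)** $\eta_k>0$, $\eta_k\to0$ and $\sum\eta_k=\infty$.
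- **(A2)** The series $\sum\xi_k$ converges.
- **(A3)** Each sequence $(\omega_{i,k})_k$ is fair for the clock $t_k$.

By the martingale convergence theorem, (A2) holds almost surely for independent centered noise with $\sum\mathbb E\|\xi_k\|^2<\infty$. Assumption (A3) is trivial for the full batch.

▶ **Proposition 3.** *Let the steps be deterministic and satisfy (A1). Random batches satisfy (A3) almost surely if*

$$\sum_k e^{-c/\eta_k}<\infty\quad\text{for every }c>0.\tag{6}$$

*If the steps are nonincreasing, (A3) also holds when the pairs are processed one at a time with weight $m$, each once per pass, in any order.*

Condition (6) follows from $\sum\eta_k^2<\infty$, and also from $\eta_k=o(1/\ln k)$. In particular, the hypotheses of Theorems 14 and 15 of [10] imply (A1)–(A3) almost surely.

We say that ties are resolved *consistently* if, for $k\ge1$, the $a_{i,k}$ are chosen before batch $k$ is drawn and $\sum_i\lambda_i(w_k)a_{i,k}\in\partial^Cl(w_k)$. This is the hypothesis of Theorem 14 of [10], and it is what the proof of Theorem 15 there uses. It holds almost surely if each $\xi_k$ has a density given the past and the current batch, because all optimal configurations are then unique.

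### 3.3 Two lemmas on piecewise linear dynamics

Small steps can add up to a long journey through a set of stationary points. The first lemma rules this out in a polyhedral setting. Its constant does not depend on the number of steps, which is why we never need square-summability.

▶ **Lemma 4.** *For every finite set $\mathcal H\subset\mathbb R^d\times\mathbb R$ there is a constant $C$ with the following property. Let $\delta>0$. Suppose that, for $p\le k<q$, we have $\|\Delta v_k\|\le\delta$ and*

$$\Delta v_k-f_k\in\mathrm{span}\{a:\ (a,c)\in\mathcal H,\ |\langle a,v_k\rangle-c|\le\delta\},$$

*where every sum of consecutive terms $f_k$ has norm at most $\delta$. Then $\|v_q-v_p\|\le C\delta$.*

We will shift and rescale the iterates repeatedly. The next definition records the property of alignment scores that survives these operations.

▶ **Definition 5.** *Let $v_k\in\mathbb R^d$ satisfy $\Delta v_k\to0$. A real sequence $z_k$ is a* score *of $v$ with* slope *$a_k$ if $\Delta z_k\to0$ and there are nonempty subsets $F_k$ of a fixed finite set $F\subset\mathbb R^d$ such that*

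$$a_k\in\mathrm{Conv}\,F_k,\qquad \max_{a\in F_k}|\langle a,v_k\rangle-z_k|\to0.$$

*A score is* settled *if it has a finite limit. A* settled term *$R_k$ is a linear combination of the slopes of a fixed finite family of settled scores, with arbitrary real coefficients depending on $k$.*

For example, $M_i(w_k)$ is a score of $w$ with slope $a_{i,k}$. We call $\varphi(\zeta)$ *admissible* if it is one of the functions $\ln(1+e^{-b-\zeta})$, $ce^{-\zeta}$ or $c\zeta^2/2$, with $b\in\mathbb R$ and $c>0$.

▶ **Lemma 6.** *Let $\tau$ be a clock, let $\Delta v_k\to0$, and let $z_j$, $j\in\{0\}\cup J$, be finitely many scores with slopes $a_j$. Suppose that*

$$\Delta v_k=\Delta\tau_k\Big(a_{0,k}+\sum_{j\in J}\omega_{j,k}\,\mu_{j,k}\,a_{j,k}\Big)+R_k+e_k,\tag{7}$$

*where the $\omega_j$ are fair, $R$ is a settled term, and $e$ is negligible. Suppose that the $\mu_j$ are bounded and have the form*

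$$\mu_{j,k}=-\varphi_j'(\zeta_{j,k}),\qquad \zeta_{j,k}=z_{j,k}+s_j\beta_k,$$

*with admissible $\varphi_j$ and signs $s_j=\pm1$. Suppose finally that either $\beta\equiv0$, in which case put $\bar s=0$, or $J\neq\emptyset$ and $\sum_js_j\mu_{j,k}$ equals a constant $\bar s$. Define*

$$\Phi_k=\sum_{j\in J}\varphi_j(\zeta_{j,k})+\bar s\beta_k-z_{0,k}.$$

*Then one of the following holds.*

*(a) $\Phi_k$ has a finite limit, and each $\mu_{j,k}$ has a limit $\mu_{j,\infty}$. If all scores in $R$ tend to zero, then moreover $0$ is a limit point of $z_{0,k}+\sum_j\mu_{j,\infty}z_{j,k}$.*

*(b) There are $\kappa,C>0$ such that $\Phi_q\le\Phi_p-\kappa(\tau_q-\tau_p)+C$ for all $p\le q$.*

The sequence $v_k$ need not be bounded. The proof takes limits of its increments over windows, and shows that the coefficients $\mu_j$ can come to rest at only finitely many values.

### 3.4 Asymptotics of the subgradient method

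When some margins tend to infinity, their contributions to (4) are asymptotically exponential. The following proposition treats this regime.

▶ **Proposition 7.** *Let $\tau$ be a clock, let $\Delta v_k\to0$, and let $z_j$, $j\in J$, be finitely many scores with slopes $a_j$ and $z_{j,k}\to+\infty$. Suppose that*

$$\Delta v_k=\Delta\tau_k\sum_{j\in J}\omega_{j,k}\,c_je^{-z_{j,k}}\,a_{j,k}+R_k+e_k,\tag{8}$$

*where $c_j>0$, the $\omega_j$ are fair, $R$ is a settled term, and $\sum e_k$ converges. Then*

$$v_k=\sum_{\nu=1}^ru_\nu\ln^{(\nu)}\tau_k+v_\infty+o(1)$$

*with nonzero, pairwise orthogonal vectors $u_\nu$. If $J=\emptyset$, then $r=0$. Otherwise $r\ge1$, and $\tau_k\sum_jc_je^{-z_{j,k}}$ has a finite positive limit.*

The proof uses Lemma 6 three times: to find the speed of divergence, to find its direction, and to settle at least one more score after the leading term is subtracted. What remains is a smaller instance of (8) with the clock $\ln\tau_k$. We can now state the main result.

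▶ **Theorem 8.** *Consider any dataset, any starting point and any of the three treatments of the intercept. Under (A1)–(A3), the following hold.*

*(a) The expansion (2) holds for some $r\ge0$ and some vectors $u_1,\dots,u_r,w_\infty$. The $u_\nu$ are nonzero and pairwise orthogonal. For a profiled intercept, these two properties hold for their $\theta$-components.*

*(b) All fitted probabilities converge. Put $u_1=0$ if $r=0$. For each pair, either $M_i(u_1)=0$ and the limit of $\pi_i$ lies in $(0,1)$, or $M_i(u_1)\ge1$ and the limit is $y_i$. If $r\ge1$, then $M_i(u_1)=1$ for some $i$, so $u_1$ is separating.*

*(c) If $r=0$, then $w_k$ converges to the stationary point $w_\infty$. If in addition ties are resolved consistently, then $w_\infty$ is Clarke-stationary for the full batch, and almost surely so for random batches with deterministic steps satisfying (6).*

A bounded run has $r=0$. Thus, in the setting of [10], the statement about limit points becomes convergence of the whole sequence. The number $r$ and the vectors in (2) may depend on the run.

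## 4 Results

### 4.1 Dataset requirements for convergence

Theorem 8 lets us replace the boundedness assumption by an exact condition on the data.

▶ **Theorem 9.** *For each treatment of the intercept, the following are equivalent.*

*(i) The classes overlap.*

*(ii) Every run satisfying (A1)–(A3) converges.*

*(iii) Every noiseless full-batch run with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$ is bounded.*

*Under these conditions, $l$ attains its maximum.*

The conjecture in [10] describes overlap informally, by requiring that every parameter vector misclassify some pair. Suppose this means that $\min_iM_i(w)<0$ for all $w\ne0$. Then the classes overlap in our sense, and the conjecture holds. The set of maximizers is also bounded, because homogeneity gives $\min_iM_i(w)\le-c\|w\|$ for some $c>0$.

If a zero margin counts as an error, the conjecture fails. Take a general substitution matrix, the pair (A, A) once with each label, and the positive pair (C, C). One of the first two pairs is always misclassified. We have $l<-2\ln2$ everywhere, and this bound is approached when the weight of a C–C match tends to infinity and all other parameters are zero.

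### 4.2 Speed of convergence

The limit may lie where several alignments are optimal, and it may belong to a continuum of stationary points. The following bound holds in these cases as well.

▶ **Theorem 10.** *Let $\eta_k=\eta k^{-\gamma}$ for $k\ge1$, with $\eta>0$ and $0<\gamma<1$. For the full batch, put $\rho_k=k^{-\gamma}$. For random batches, with the $a_{i,k}$ chosen before the batch is drawn, put $\rho_k=k^{-\gamma/2}\sqrt{\ln k}$. Assume that $\sum_{j\ge k}\xi_j=O(\rho_k)$. Then, almost surely on the event that the run converges,*

$$\|w_k-w_\infty\|=O(\rho_k).$$

*This holds for each treatment of the intercept.*

The proof magnifies the trajectory around its limit and applies Lemma 6 with two different clocks. The implied constant may depend on the run.

### 4.3 Case study: small datasets on which the results are sharp

**Any number of logarithms can occur.** Take distinct letters $c_1,\dots,c_R$ and positive pairs $A_j=B_j=c_1\cdots c_j$ for $j\le R$. Use global alignment, a general substitution matrix, the fixed intercept $0$, the full batch and no noise. Start with positive diagonal weights $\theta_1,\dots,\theta_R$ and all other weights negative.

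The gapless alignments stay uniquely optimal, since only the diagonal weights change and they increase. Up to constant factors, the increment of $\theta_j$ is $\eta_k\exp(-\theta_1-\dots-\theta_j)$. Hence the increment of $e^{\theta_1}$ is of order $\eta_k$, and $\theta_1=\ln t_k+O(1)$. Inductively, the increment of $e^{\theta_j}$ is of order $\Delta\ln^{(j-1)}t_k$, and $\theta_j=\ln^{(j)}t_k+O(1)$. Therefore $r=R$.

**Steps $c/\ln k$ are too long for random batches.** Take two copies of one pair with opposite labels, so that the classes overlap. Use the joint intercept, batches of size one, no noise, and $\eta_k=c/\ln k$ with any $c>0$.

Between steps $2^N$ and $2^{N+1}$ there are at least $\lfloor2^N/N\rfloor$ disjoint blocks of $\lfloor N/2\rfloor$ steps. Each block draws only the positive copy with probability at least $2^{-N/2}$. By the second Borel–Cantelli lemma, infinitely many blocks do so almost surely. If $w_k$ converged, the errors $\lambda_i(w_k)$ would stay away from zero, and $\alpha$ would rise by at least a fixed amount in each such block. So the run almost surely fails to converge.

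**Assumption (A2) cannot be dropped.** A weight that appears in no configuration moves only by $\xi_k$. It converges exactly when its coordinate of $\sum\xi_k$ does.

## 5 Discussion

Theorem 8 describes every run of the DiscrimAlign procedure under (A1)–(A3). The fitted probabilities always stabilize. The weights fail to stabilize only by growing logarithmically along a separating vector. This case is relevant in practice, since [10] reports that simple choices of training data for homology search are completely separated.

Several questions remain. We prove that the limit is stationary, and we do not claim that it is a local maximizer. For general nonsmooth objectives, subgradient methods can be attracted to other stationary points [16]. Our constants are not explicit. We also do not treat the constant step lengths used in the experiments of [10], or a profiled intercept combined with random batches.

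## References

1. R. Aharoni, P. Duchet, and B. Wajnryb. Successive projections on hyperplanes. *J. Math. Anal. Appl.*, 103:134–138, 1984.
2. A. Albert and J. A. Anderson. On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, 71(1):1–10, 1984.
3. J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.
4. M. Benaïm. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, pages 1–68. Springer, 1999.
5. M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 44(1):328–348, 2005.
6. J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 18(2):556–572, 2007.
7. J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 188:19–51, 2021.
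8. Z. Cai, L. Lai, and T. Li. Global convergence of the subgradient method for robust signal recovery. arXiv:2601.10062, 2026.
9. E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
10. M. A. Ciach, E. Zacharopoulou, M. P. Startek, B. Miasojedow, and P. Alexiou. Discriminative learning of substitution matrices and gap penalties for pairwise alignment of biological sequences. In *WABI 2026*. doi:10.4230/LIPIcs.WABI.2026.17.
11. D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 20(1):119–154, 2020.
12. Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.
13. Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. In *NeurIPS*, 2020.
14. B. Kirchheim, E. Kopecká, and S. Müller. Do projections stay close together? *J. Math. Anal. Appl.*, 350:859–871, 2009.
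15. L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.
16. J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.
17. K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. In *ICLR*, 2020.
18. M. S. Nacson, N. Srebro, and D. Soudry. Stochastic gradient descent on separable data: exact convergence with a fixed learning rate. In *AISTATS*, 2019.
19. R. Ríos-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. *Math. Oper. Res.*, 47(4):3184–3206, 2022.
20. S. Schechtman and N. Schreuder. The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668, 2025.
21. D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *J. Mach. Learn. Res.*, 19, 2018.

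## A Proofs

**Proof of Proposition 3.** We show that $\eta_kY_k$ is almost surely negligible whenever the $Y_k$ are martingale differences bounded by a constant. For random batches, this is applied to $Y_k=\omega_{i,k}-1$.

Consider the block $\{k:N\le t_k<N+1\}$ for a large integer $N$, and let $\eta_{k_N}$ be its largest step. Then $\sum\eta_k^2\le2\eta_{k_N}$ over the block. By the maximal Azuma–Hoeffding inequality, some partial sum of $\eta_kY_k$ in the block exceeds $\varepsilon$ in norm with probability at most $C\exp(-\varepsilon^2/(C\eta_{k_N}))$. The indices $k_N$ are distinct, so these bounds are summable by (6). The Borel–Cantelli lemma gives the claim, since the steps of a window lie in at most three blocks.

For processing in passes, the sum of $\eta_k(\omega_{i,k}-1)$ over one pass is at most $m$ times the decrease of $\eta_k$ in that pass, in absolute value. These bounds telescope. The sum over a window starting at $p$, including two incomplete passes, is therefore $O(\eta_p)$. ◀

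**Proof of Lemma 4.** Call $(a,c)$ *active* at step $k$ if $|\langle a,v_k\rangle-c|\le\delta$. We construct a constant $C_N$ for intervals in which at most $N$ pairs are ever active. We can take $C_0=1$.

Let $(a,c)$ be active for the first time at step $k$ and for the last time at step $k'$. The steps before $k$, and those after $k'$, involve at most $N-1$ active pairs. Hence

$$\|v_k-v_p\|\le C_{N-1}\delta,\qquad \|v_q-v_{k'}\|\le(C_{N-1}+1)\delta,\qquad |\langle a,v_{k'}-v_k\rangle|\le2\delta.$$

So $|\langle a,v_q-v_p\rangle|\le C\delta$ for every pair that is ever active. Let $W$ be the span of these vectors $a$. Since $\mathcal H$ has finitely many subsets, the projection of $v_q-v_p$ onto $W$ has norm at most $C\delta$, with $C$ depending only on $\mathcal H$ and $C_{N-1}$. Its projection onto $W^\perp$ equals that of $\sum_kf_k$, and has norm at most $\delta$. ◀

We will use the following estimates repeatedly.

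▶ **Lemma 11.** *Let $\Delta v_k\to0$. In (i) and (ii), the term $o(1)$ tends to zero as $p\to\infty$, uniformly in $q\ge p$.*

*(i) If $\Delta v_k=f_k+R_k$ with a settled term $R$, then*
$$\|v_q-v_p\|\le C\max_{p\le p'\le q'\le q}\Big\|\sum_{k=p'}^{q'-1}f_k\Big\|+o(1).$$

*(ii) Every score satisfies $|z_q-z_p|\le C\max_{p\le k\le q}\|v_k-v_p\|+o(1)$.*

*(iii) Let $\tau$ and $\psi$ be clocks with $\Delta\psi_k=c_k\Delta\tau_k$, where $c_k>0$ is bounded and $c_q/c_p\to1$ on $\tau$-windows. Then every sequence that is fair for $\tau$ is fair for $\psi$.*

**Proof.** For (i), apply Lemma 4 to the pairs $(a,\lim_k z_k)$, where $z$ ranges over the scores in $R$ and $a$ over the corresponding finite sets $F$.

For (ii), the numbers $z_p,\dots,z_q$ lie in $|F|$ intervals with centers $\langle a,v_p\rangle$, $a\in F$, and radius $C\max_k\|v_k-v_p\|+o(1)$. Consecutive numbers differ by $o(1)$. Their range is thus at most the total length of the intervals plus $o(1)$.

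For (iii), cut a $\psi$-window into consecutive $\tau$-windows, all but the last of $\tau$-length at least $1$. On a piece starting at $p'$, the sum of $(\omega_k-1)\Delta\psi_k$ is $o(c_{p'})$. Every piece but the last has $\psi$-length at least $c_{p'}/2$, so the numbers $c_{p'}$ have a bounded sum. ◀

**Proof of Lemma 6.** Let $z_i$, $i\in I$, be the scores in $R$. We may use one finite set $F$ for all scores.

*Step 1: estimates on windows.* By Lemma 11(i),

$$\|v_q-v_p\|\le C(\tau_q-\tau_p)+o(1)\quad\text{on windows}.\tag{9}$$

By Lemma 11(ii), all scores satisfy the same estimate. If $\beta\not\equiv0$, then

$$|\beta_q-\beta_p|\le\max_{j\in J}|z_{j,q}-z_{j,p}|.\tag{10}$$

Indeed, otherwise all the numbers $s_j\zeta_j$ would move strictly in one direction between $p$ and $q$. All the $s_j\mu_j$ would then move strictly in the opposite direction, although their sum is constant.

Admissible functions satisfy $0<\varphi''\le C(1+|\varphi'|)$. As $\mu_j$ is bounded, both $\varphi_j'$ and $\varphi_j''$ are bounded on the smallest interval containing the sequence $\zeta_j$. Hence (9) also holds for $\mu_j$ and $\Phi$. In Taylor's formula the first-order terms in $\beta$ cancel, which gives

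$$\Phi_q-\Phi_p=-(z_{0,q}-z_{0,p})-\sum_{j\in J}\mu_{j,p}(z_{j,q}-z_{j,p})+O\Big(\sum_{j\in J}|z_{j,q}-z_{j,p}|^2\Big).\tag{11}$$

*Step 2: limit paths.* Put $k(T)=\max\{k:\tau_k\le T\}$. By (9) and the Arzelà–Ascoli argument, every sequence of integers $N\to\infty$ has a subsequence along which the following limits exist, uniformly in $h\in[0,1]$.

- The increments of $v$, $z_j$ and $\Phi$ from $k(N)$ to $k(N+h)$ tend to Lipschitz functions $\bar v(h)$, $\bar z_j(h)$ and $\bar\Phi(h)$.
- The values $\mu_{j,k(N+h)}$ tend to Lipschitz functions $\bar\mu_j(h)$.
- For each score $z_j$ and each $a\in F$, the difference $\langle a,v_k\rangle-z_{j,k}$ at $k=k(N+h)$ tends either to $\pm\infty$ or to a constant plus $\langle a,\bar v(h)\rangle-\bar z_j(h)$.

We call these data a *limit path*. Let $P_j(h)$ be the set of those $a\in F$ for which the last limit is zero at $h$. It is nonempty by Definition 5. We call the family $(P_j(h))_{j\in\{0\}\cup J\cup I}$ the *pattern* at $h$. There are finitely many patterns.

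For each pattern, fix representatives $a_j^*\in P_j$. Let $W$ be spanned by all differences of two elements of the same $P_j$, together with all elements of the sets $P_i$, $i\in I$. Let $\Pi$ be the orthogonal projection onto $W^\perp$. We claim that, for almost every $h$ and with the pattern at $h$,

$$\bar v'(h)=\Pi g(h),\qquad \bar\Phi'(h)=-\|\bar v'(h)\|^2,\qquad\text{where } g(h)=a_0^*+\sum_{j\in J}\bar\mu_j(h)a_j^*.\tag{12}$$

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So for almost every $h$, all the limit functions are differentiable and

$$\bar z_j'(h)=\langle a,\bar v'(h)\rangle\quad\text{for all $j$ and all }a\in P_j(h).\tag{13}$$

Since $\bar z_i\equiv0$ for $i\in I$, it follows that $\bar v'(h)\in W^\perp$.

Fix such an $h$ and a small $\varepsilon>0$. By (9), for large $N$ and $k(N+h)\le k\le k(N+h+\varepsilon)$, the differences $\langle a,v_k\rangle-z_{j,k}$ with $a\notin P_j(h)$ stay away from zero. The sets $F_{j,k}$ of Definition 5 are therefore contained in $P_j(h)$. For these $k$ we get $\Pi a_{j,k}=\Pi a_j^*$ and $\Pi R_k=0$. We project (7), sum over these steps, and let $N\to\infty$. Fairness and negligibility give

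$$\Pi\big(\bar v(h+\varepsilon)-\bar v(h)\big)=\varepsilon\,\Pi g(h)+O(\varepsilon^2).$$

This proves the first identity in (12). By (11) and (13), $\bar\Phi'(h)=-\langle g(h),\bar v'(h)\rangle$, which proves the second.

*Step 3: flat paths have finitely many values.* By (12), $\bar\Phi(1)\le0$. Call a limit path *flat* if $\bar\Phi(1)=0$. On a flat path, $\bar\Phi$ and $\bar v$ vanish identically. By (13) and (10), the vector $\bar\mu$ is then constant.

Choose $h$ for which (12) holds, so that $g\in W$. Along $k=k(N+h)$, the inner product of $v_k$ with each generator of $W$ converges. The limit is $0$ for a difference, and $\lim z_i$ for an element of $P_i$, $i\in I$. Hence, for every $a\in W$, the sequence $\langle a,v_k\rangle$ has a finite limit determined by $a$ and the pattern.

Suppose that two flat paths have the same pattern at their chosen times. Denote their data by $\bar\mu,g$ and $\hat\mu,\hat g$, and match their index sequences $k$ and $\hat k$ term by term. The terms in $\beta$ cancel, so

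$$\sum_{j\in J}(\bar\mu_j-\hat\mu_j)(\zeta_{j,k}-\zeta_{j,\hat k})=\langle g-\hat g,\,v_k-v_{\hat k}\rangle+o(1)\longrightarrow0.$$

Now $\mu_j$ is a decreasing Lipschitz function of $\zeta_j$. Every summand with $\bar\mu_j\ne\hat\mu_j$ is thus eventually below a negative constant, and the other summands vanish. Hence $\bar\mu=\hat\mu$. The vectors $\bar\mu$ of flat paths therefore form a finite set $\Lambda$.

Along the same indices,

$$\Phi_k=\sum_{j\in J}\big(\varphi_j(\zeta_{j,k})+\bar\mu_j\zeta_{j,k}\big)-\langle g,v_k\rangle+o(1).$$

Each bracket has a finite limit determined by $\bar\mu_j$. This is clear if $\bar\mu_j$ is a value of $-\varphi_j'$. The remaining cases are $\bar\mu_j=0$ for the exponential and logistic functions, with limit $0$, and $\bar\mu_j=1$ for the logistic function, with limit $-b$. Since $\bar\Phi\equiv0$, there is a finite set $\Gamma\subset\mathbb R$ such that $\Phi_{k(N)}$ tends to a point of $\Gamma$ along every flat path.

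*Step 4: the alternative.* Write $\Phi(N)=\Phi_{k(N)}$. Passing to limit paths shows two things. First, $\limsup_N(\Phi(N+1)-\Phi(N))\le0$. Second, for each $\varepsilon>0$ there is $\kappa>0$ such that

$$\Phi(N+1)\le\Phi(N)-\kappa\quad\text{for all large $N$ with }\mathrm{dist}(\Phi(N),\Gamma)\ge\varepsilon.\tag{14}$$

Indeed, a sequence of counterexamples with $\kappa\to0$ would produce a flat path that contradicts Step 3.

It follows that $\Phi(N)$ crosses any level outside $\Gamma$ upwards only finitely often. So it has a limit in $[-\infty,+\infty]$, and (14) excludes $+\infty$. If the limit is $-\infty$, then (14) and the estimate (9) for $\Phi$ give (b).

If the limit is finite, all limit paths are flat. Then $\Phi_k$ converges and $\mathrm{dist}(\mu_k,\Lambda)\to0$. As $\Lambda$ is finite and $\Delta\mu_k\to0$, the sequence $\mu_k$ converges. If the scores in $R$ tend to zero, then $\langle g,v_k\rangle\to0$ along the indices of Step 3. This is the last assertion of (a). ◀

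**Proof of Proposition 7.** We use induction on $|J|$. If $J=\emptyset$, then $v_k$ is a Cauchy sequence by Lemma 11(i). Let $J\ne\emptyset$. After discarding finitely many terms, $\tau_0\ge3$ and $\Delta\tau_k\le1$. Put

$$E_k=\sum_{j\in J}c_je^{-z_{j,k}},\qquad z_k^*=\min_{j\in J}z_{j,k}.$$

*Step 1: the speed.* Define $\psi_0=0$ and $\Delta\psi_k=E_k\Delta\tau_k$. Lemma 11(i) gives $\|v_k\|\le C(1+\psi_k)$. Since $z_k^*\to\infty$ and $z_k^*\le C(1+\|v_k\|)$, the sequence $\psi$ is a clock.

As $E_k\to0$, parts (i) and (ii) of Lemma 11 show that all scores vary by $o(1)$ on $\tau$-windows. Hence $E_q/E_p\to1$ there, and the $\omega_j$ are fair for $\psi$ by part (iii).

Apply Lemma 6 with the clock $\psi$ and

$$z_0=0,\qquad \varphi_j(\zeta)=c_je^{-\zeta},\qquad s_j=1,\qquad \beta_k=\ln E_k.$$

The coefficients $\mu_{j,k}=c_je^{-z_{j,k}}/E_k$ sum to $1$, and $\Phi_k=1+\ln E_k\to-\infty$. Thus (b) holds, that is, $E_q/E_k\le Ce^{-\kappa(\psi_q-\psi_k)}$ for $k\le q$. Consequently,

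$$(\tau_q-\tau_0)E_q=\sum_{k<q}\frac{E_q}{E_k}\,\Delta\psi_k$$

is bounded above. It is also bounded away from zero for large $q$. Indeed, scores vary by $O(1)$ on $\psi$-windows, so the terms with $\psi_q-\psi_k\le2$ contribute at least a positive constant. We conclude that

$$1/C\le\tau_kE_k\le C,\qquad z_k^*=\ln\tau_k+O(1).\tag{15}$$

*Step 2: the direction.* Let $J_k=\{j\in J:z_{j,k}\le z_k^*+\sqrt{\ln\tau_k}\}$. The terms of (8) with $j\notin J_k$ have norm at most $C\Delta\tau_k\,\tau_k^{-1}e^{-\sqrt{\ln\tau_k}}$. This is summable, so in this step we include them in $e_k$.

Let $\chi_0=1$, and let $\Delta\chi_k$ be the sum of the coefficients of the terms with $j\in J_k$. These terms add up to $\Delta\chi_k\,a_{0,k}$, where $a_{0,k}$ is a convex combination of the $a_{j,k}$, $j\in J_k$. By (15) and Lemma 11(i),

$$\ln\tau_k\le C(1+\|v_k\|),\qquad \|v_k\|\le C\chi_k,\qquad \chi_k\le C\ln\tau_k.\tag{16}$$

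The sequence $\tilde v_k=v_k/\chi_k$ is therefore bounded, and it satisfies

$$\Delta\tilde v_k=\frac{\Delta\chi_k}{\chi_{k+1}}\,(a_{0,k}-\tilde v_k)+\frac{R_k}{\chi_{k+1}}+\frac{e_k}{\chi_{k+1}}.$$

We check that this has the form (7).

- The numbers $\Delta\chi_k/\chi_{k+1}$ are the increments of a clock, because $\chi$ is a clock.
- Settled scores of $v$, divided by $\chi_k$, are settled scores of $\tilde v$ with the same slopes.
- The series $\sum e_k/\chi_{k+1}$ converges by Abel's test.
- The sequence $z_{0,k}=z_k^*/\chi_k$ is a score of $\tilde v$ with slope $a_{0,k}$, because $\sqrt{\ln\tau_k}=o(\chi_k)$.
- The coordinates of $\tilde v$ are scores with constant slopes. With $\varphi(\zeta)=\zeta^2/2$, unit weights and $\beta\equiv0$, they produce the term $-\tilde v_k$.

Here $\Phi_k=\|\tilde v_k\|^2/2-z_{0,k}$ is bounded. By Lemma 6(a), both $\tilde v_k$ and $z_{0,k}$ converge. The limit of $z_{0,k}$ is positive by (15) and (16), and it is also the limit of $\ln\tau_k/\chi_k$. Hence $v_k/\ln\tau_k$ tends to a vector $u$, which is nonzero by (16).

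*Step 3: subtracting the leading term.* Put $\tau_k'=\ln\tau_k$ and $v_k'=v_k-u\tau_k'$. Then $v_k'=o(\tau_k')$.

Let $z$ be any score of $v$. Uniformly in $a\in F_k$, we have $z_k/\tau_k'-\langle a,u\rangle\to0$. The ratio $z_k/\tau_k'$ thus approaches a finite set, and its increments tend to zero. So it has a limit $\ell$, and $\langle a,u\rangle=\ell$ for all $a\in F_k$ when $k$ is large. It follows that $z_k'=z_k-\ell\tau_k'$ is a score of $v'$ with the same slope. Settled scores have $\ell=0$ and remain settled.

For $j\in J$, (15) gives $\ell_j\ge1$. If $\ell_j>1$, the corresponding term of (8) is $O(\Delta\tau_k\,\tau_k^{-(1+\ell_j)/2})$ and hence summable. With $J'=\{j\in J:\ell_j=1\}$ we obtain

$$\Delta v_k'=\Delta\tau_k'\Big(-u+\sum_{j\in J'}\omega_{j,k}'\,c_je^{-z_{j,k}'}\,a_{j,k}\Big)+R_k+e_k',\tag{17}$$

where $\sum e_k'$ converges. The weights $\omega_{j,k}'=(1+o(1))\,\omega_{j,k}$ are fair for $\tau'$ by Lemma 11(iii).

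The coefficients $\mu_{j,k}=c_je^{-z_{j,k}'}$ satisfy $\sum_{j\in J'}\mu_{j,k}=\tau_kE_k+o(1)$, so they are bounded. Apply Lemma 6 to (17) with $z_{0,k}=-\langle u,v_k'\rangle$ and $\beta\equiv0$. Since

$$\Phi_k=\sum_{j\in J'}\mu_{j,k}+\langle u,v_k'\rangle=o(\tau_k'),$$

case (b) is impossible. So all the $\mu_{j,k}$ converge, and so does $\langle u,v_k'\rangle$. In particular, $\tau_kE_k$ has a limit, which is positive by (15).

Hence $\mu_{j,\infty}>0$ for at least one $j$. The scores $z_j'$ with this property are settled, and so is $z_0$. We move their terms in (17) into $R_k$. The other scores $z_j'$ tend to $+\infty$, so (17) becomes an instance of (8) with fewer than $|J|$ exponential terms.

By induction, $v_k'$ has an expansion in the iterated logarithms of $\tau_k'$. Its logarithmic coefficients are orthogonal to $u$, because $\langle u,v_k'\rangle$ is bounded. Adding $u\ln\tau_k$ completes the proof. ◀

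**Proof of Theorem 8.** We first prove (a) and (b).

*Fixed or joint intercept.* Recursion (4) has the form (7) with the clock $t$, the scores $z_i=M_i(w_k)$, the functions $\varphi_i(\zeta)=\ln(1+e^{-b_i-\zeta})$, and $z_0=0$, $\beta=0$, $R=0$. As $\Phi_k=-l(w_k)\ge0$, case (a) of Lemma 6 holds. So the $\lambda_i(w_k)$ converge, and the margins are bounded below. Each margin therefore has a limit in $(-\infty,+\infty]$.

Let $J$ be the set of pairs whose margins tend to infinity. The other pairs contribute a settled term. For $j\in J$ we have $\lambda_j(w_k)=(1+o(1))e^{-b_j}e^{-z_{j,k}}$, and the factor $1+o(1)$ can be absorbed into $\omega_j$. Proposition 7 gives (a), with $r=0$ exactly when $J=\emptyset$. For $J\ne\emptyset$ it also gives

$$\min_{j\in J}M_j(w_k)=\ln t_k+O(1).\tag{18}$$

Since $M_i(w_k)/\ln t_k\to M_i(u_1)$, part (b) follows.

*Profiled intercept.* Write the $\theta$-component of $a_{i,k}$ as $s_ix_{i,k}$, and abbreviate $\lambda_i=\lambda_i(w_k)$ and $S_i=S_i(\theta_k)$. Apply Lemma 6 to $v=\theta$, with $z_i=s_iS_i$ and $\beta=\alpha$. By (5), $\bar s=0$. Again $\Phi=-l$, and each margin has a limit in $(-\infty,+\infty]$. Define $J$ as before.

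We will use the following observation. The difference of two real sequences of the form (2) has a limit in $[-\infty,+\infty]$. Hence the maximum of finitely many such sequences, and the logarithm of the sum of their exponentials, are again of this form, with no additional logarithms.

Suppose first that some pair, say the first, is not in $J$. Then $\alpha_k+S_1\to b$ for some $b\in\mathbb R$. By (5),

$$\sum_is_i\lambda_ix_{i,k}=\sum_is_i\lambda_i(x_{i,k}-x_{1,k}).\tag{19}$$

The sequences $s_i(S_i-S_1)$ are scores with slopes $s_i(x_{i,k}-x_{1,k})$, and they equal $M_i(w_k)-s_ib+o(1)$. Proposition 7 applies as before. It gives the expansion of $\theta_k$, and (18) when $J\ne\emptyset$. By the observation, $\alpha_k=b-S_1+o(1)$ has an expansion too.

Suppose now that all pairs are in $J$. Let $i$ range over positive pairs and $j$ over negative pairs. By (5), the sums $\sum_i\lambda_i$ and $\sum_j\lambda_j$ have a common value $H_k\to0$. Therefore

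$$\Delta\theta_k=\frac{\eta_k}{H_k}\sum_{i,j}\lambda_i\lambda_j(x_{i,k}-x_{j,k})+\xi_k,\qquad \lambda_i\lambda_j=(1+o(1))\,e^{-(S_i-S_j)}.$$

Put $\Delta\tau_k=\eta_k/H_k$, so that $\tau_k\to\infty$. Split each step into enough equal parts to make $\tau$ a clock. We interpolate $\theta$, $\tau$ and the partial sums of $\xi$ linearly, and keep the scores $S_i-S_j$, their slopes and the weights constant within a step. They remain scores because $\Delta\theta_k\to0$.

Proposition 7 now expands $\theta_k$ in the iterated logarithms of $\tau_k$, with $r\ge1$. It also gives $\tau_kH_k^2\to c>0$. Then $\Delta\tau_k/\tau_k\to0$, and

$$\eta_k=H_k\Delta\tau_k=(2\sqrt c+o(1))\,\Delta\sqrt{\tau_k}.$$

Hence $t_k^2/\tau_k\to4c$. So $\ln\tau_k-2\ln t_k$ converges, and so does $\ln^{(\nu)}\tau_k-\ln^{(\nu)}t_k$ for each $\nu\ge2$. This yields the expansion of $\theta_k$ in terms of $t_k$. Also $t_kH_k$ has a positive limit, which gives (18). Finally, (5) implies

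$$2\alpha_k=\ln\sum_ie^{-S_i}-\ln\sum_je^{S_j}+o(1),$$

and the observation expands $\alpha_k$. In both cases, (b) follows as before.

*Proof of (c).* Let $w_k\to w_\infty$, and consider windows with $t_q-t_p\ge1$. Summing (4) gives

$$\sum_i\lambda_i(w_\infty)\sum_{k=p}^{q-1}\eta_k\omega_{i,k}a_{i,k}=o(1).$$

For a profiled intercept, the $\alpha$-coordinate of this relation follows from (5). For large $k$ we have $a_{i,k}\in\mathrm{Conv}\,F_i(w_\infty)$. By fairness, each inner sum is $t_q-t_p+o(1)$ times an element of this set. Since $D(w_\infty)$ is closed, it contains $0$.

With consistent ties, put $G_k=\sum_i\lambda_i(w_k)a_{i,k}\in\partial^Cl(w_k)$. The sampling errors $\sum_i(\omega_{i,k}-1)\lambda_i(w_k)a_{i,k}$ vanish for the full batch, and they are bounded martingale differences for random batches. By the proof of Proposition 3, $\sum_{k=p}^{q-1}\eta_kG_k=o(1)$ almost surely. The Clarke subdifferential is upper semicontinuous with compact convex values, so $0\in\partial^Cl(w_\infty)$. ◀

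**Proof of Theorem 9.** Theorem 8 shows that (i) implies (ii), and (ii) clearly implies (iii).

Under (i), the image of the map $w\mapsto(M_i(w))_i$ is a finite union of polyhedral cones, and is therefore closed. It meets the nonnegative orthant only at $0$. By compactness, there is $c>0$ such that $\min_iz_i\le-c\|z\|$ on this image. As a function of the margins, $l$ thus tends to $-\infty$ at infinity on a closed set, and it attains its maximum.

It remains to construct an unbounded run from a separating vector $u$. Let $J=\{j:M_j(u)>0\}$, and let $I$ be its complement. Split $Q=-l$ accordingly as $Q_I+Q_J$.

*A region without stationary points.* The sets $K(w)=\{v:F_i(w)\subseteq F_i(v)\text{ for all }i\}$ form a finite family of polyhedral cones. We have $w\in K(w)$, and all margins are linear on $K(w)$. Call such a cone *good* if it contains a vector $v$ with

$$M_i(v)\ge0\quad(i\in I),\qquad M_j(v)\ge1\quad(j\in J).\tag{20}$$

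If $K$ is not good, the polyhedron $\{(M_i(v))_{i\in I}:v\in K,\ M_j(v)\ge1\text{ for }j\in J\}$ is disjoint from the nonnegative orthant. It is then empty or at a positive distance from the orthant. By homogeneity, we can choose $T$ so large that

$$Q_I>Q_I(0)+1\ \text{ on }K\cap U\text{ for every such }K,\qquad\text{where }U=\{w:M_j(w)\ge T\text{ for all }j\in J\}.$$

Put $Q^*=\inf_UQ_I$. Large multiples of $u$ lie in $U$, so $Q^*\le Q_I(0)$. Choose $\varepsilon\in(0,1)$ smaller than $\min_{j\in J}\ln(1+e^{-b_j-T})$. Then $Q>Q^*+\varepsilon$ on the boundary of $U$.

Let $w\in U$ satisfy $Q_I(w)\le Q^*+\varepsilon$. Then $K(w)$ is good, so it contains a vector $v$ satisfying (20). Every $g\in D(w)$ has $\langle g,v\rangle=\sum_i\lambda_i(w)M_i(v)>0$. Hence $w$ is not stationary. Moreover, along the ray from $w$ in direction $v$, the function $Q_I$ does not increase and $Q_J\to0$. Starting from a point with $Q_I<Q^*+\varepsilon$, we thus find $w_0\in U$ with $Q(w_0)<Q^*+\varepsilon$.

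*A run that stays in this region.* We use two standard facts about a Lipschitz function $Q$ that is definable in an o-minimal structure, here $\mathbb R_{\exp}$. On a bounded time interval, Euler polygons for $\dot w\in-\partial^CQ(w)$ with a fixed starting point and vanishing mesh have subsequences that converge uniformly to solutions [3]. Along every solution, $Q$ is nonincreasing [11, Lemma 5.2 and Theorem 5.8].

We build the run in stages, starting from $w_0$. Stage $N$ consists of $n_N$ Clarke subgradient steps with step length $1/n_N$. By the two facts, we can choose $n_N\ge2^N$ so large that $Q<Q^*+\varepsilon$ along the whole polygon of this stage. Then $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, and the polygon never meets the boundary of $U$. If the run were bounded, Theorem 8 would give a stationary limit in $U$ with $Q\le Q^*+\varepsilon$. We have shown that no such point exists.

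For a profiled intercept, first move the $\alpha$-coordinate of $w_0$ to its optimal value. By convexity, $Q$ does not increase on the way, so the point stays in $U$. Then apply the same construction to $\theta\mapsto\min_\alpha Q(\alpha,\theta)$. This is a smooth function of $(S_i(\theta))_i$ with partial derivatives $-s_i\lambda_i$. It is therefore Lipschitz, and its Clarke subgradient steps have the form (4). It is also definable. The optimal intercept depends continuously on $\theta$, so the run again stays in $U$. ◀

**Proof of Theorem 10.** We begin with a fixed or joint intercept. Write

$$\Delta w_k=\eta_k\sum_i\lambda_i(w_k)a_{i,k}+f_k,$$

where $f_k$ consists of $\xi_k$ and the sampling error multiplied by $\eta_k$. A window starting at $p$ has $\sum\eta_k^2\le2\eta_p$. For random batches and a large constant $C'$, the maximal Azuma–Hoeffding inequality shows that the accumulated sampling error on some such window exceeds $C'\rho_p$ with probability $O(p^{-2})$. So, almost surely and for both kinds of batches, sums of $f_k$ over $t$-windows are $O(\rho_p)$. We also have $\eta_k+\|\Delta w_k\|=O(\rho_k)$ and $\rho_k/\rho_{k+1}=1+o(\eta_k)$. After discarding finitely many terms, $\rho_k$ is decreasing.

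Put $d_k=\sup_{j\ge k}\|w_j-w_\infty\|$, and suppose that $d_k/\rho_k$ is unbounded. Define

$$\delta_k=\rho_k\max_{j\le k}\frac{d_j}{\rho_j}.$$

Then $\delta_k\to0$, $\rho_k=o(\delta_k)$, and $d_k\le\delta_k$ with equality infinitely often. Since $\delta_{k+1}=\max(\delta_k\rho_{k+1}/\rho_k,\,d_{k+1})$, we also have $1\le\delta_k/\delta_{k+1}\le\rho_k/\rho_{k+1}$.

Consider the bounded sequences

$$v_k=\frac{w_k-w_\infty}{\delta_k},\qquad z_{i,k}=\frac{M_i(w_k)-M_i(w_\infty)}{\delta_k}.$$

Their increments tend to zero. For large $k$ we have $F_i(w_k)\subseteq F_i(w_\infty)$, so $z_{i,k}=\langle a,v_k\rangle$ for all $a\in F_i(w_k)$. Hence $z_i$ is a score of $v$ with slope $a_i$. Likewise, $z_*=\sum_i\lambda_i(w_\infty)z_i$ is a score with slope $a_*=\sum_i\lambda_i(w_\infty)a_i$.

Put $c_i=\lambda_i(w_\infty)(1-\lambda_i(w_\infty))>0$. Then $\lambda_i(w_k)=\lambda_i(w_\infty)-(c_i+o(1))\delta_kz_{i,k}$, and

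$$\Delta v_k=\frac{\eta_k}{\delta_{k+1}}\,a_{*,k}-\eta_k\sum_ic_iz_{i,k}a_{i,k}+e_k,\qquad e_k=\frac{f_k}{\delta_{k+1}}+o(\eta_k).\tag{21}$$

By summation by parts, $e$ is negligible for $t$.

First use the clock with $\Delta\tau_k=\eta_k/\delta_{k+1}$. Since $\eta_k=o(\Delta\tau_k)$, late $\tau$-windows are $t$-windows, and the last two terms of (21) are negligible for $\tau$. Apply Lemma 6 with $J=\emptyset$, $R=0$ and $z_0=z_*$. The sequence $\Phi=-z_*$ is bounded, so it converges and has $0$ as a limit point. Thus $z_{*,k}\to0$.

Now use the clock $t$. The first term of (21) is a settled term whose score tends to zero. Apply Lemma 6 with $z_0=0$ and $\varphi_i(\zeta)=c_i\zeta^2/2$. Again $\Phi$ is bounded. So the $z_{i,k}$ converge, and their limits satisfy $\sum_ic_iz_{i,\infty}^2=0$. We have shown that $M_i(w_k)-M_i(w_\infty)=o(\delta_k)$ for every $i$.

Finally, apply Lemma 4 to (4), with the pairs $(a,M_i(w_\infty))$, $a\in F_i(w_\infty)$, and with perturbations $\xi_k$. For $k\ge p$, the steps, the deviations of the margins and the sums of consecutive $\xi_k$ are all $o(\delta_p)$. Hence $\sup_{q\ge p}\|w_q-w_p\|=o(\delta_p)$, and so $d_p=o(\delta_p)$. This contradicts the fact that $d_p=\delta_p$ infinitely often.

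For a profiled intercept, (10) gives $|\alpha_k-\alpha_\infty|\le C\|\theta_k-\theta_\infty\|$, so it suffices to bound the error in $\theta$. Define $d_k$, $\delta_k$ and $v_k$ from $\theta_k$, and put $z_{i,k}=s_i(S_i(\theta_k)-S_i(\theta_\infty))/\delta_k$. Linearizing (5) gives

$$\frac{\alpha_k-\alpha_\infty}{\delta_k}=\beta_k+o(1),\qquad\text{where }\beta_k=-\frac{\sum_ic_is_iz_{i,k}}{\sum_ic_i}.$$

Thus (21) holds with the slopes $s_ix_{i,k}$ and with $\zeta_i=z_i+s_i\beta$ in place of $z_i$ in the middle term. The first application of Lemma 6 is unchanged. In the second we have $\bar s=0$, so $\sum_i\mu_{i,\infty}z_{i,k}=\sum_i\mu_{i,\infty}\zeta_{i,k}$, and we obtain $\zeta_{i,k}\to0$. Hence each $S_i(\theta_k)-S_1(\theta_k)$ is within $o(\delta_k)$ of its limit. By (19), Lemma 4 applies to the differences of optimal configurations and gives the same contradiction. ◀
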